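# Two Determinant Bounds Suffice: A Short Regret Analysis for Markov Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret guarantee of Min, Wang, Xu, Wang, Jordan and Yang (2022) for Sequential Optimistic Matching in Markov matching markets with linear features. The proof keeps their algorithm and tuning and rests on two elementary bounds involving the determinant of a Gram matrix. It recovers their bound on the total regret and sharpens their bound on the agents' regret. Their separate bound on the planner's regret omits the cost of learning the utilities and is false as printed. We prove it with the missing term, which the agents' bound absorbs, and show that no algorithm can avoid such a term.

## 1 Introduction

A platform that matches drivers to riders has to learn what its users want while its own decisions change the market. Min et al. (2022) model this as a *Markov matching market*. A planner steers a context through $H$ steps in each of $K$ episodes. At every step it proposes a matching with transfers, which should be close to stable. Their algorithm, Sequential Optimistic Matching (SOM), uses optimistic matching values as the rewards in least-squares value iteration. Their main result is that the agents' regret and the planner's regret, and hence the loss in social welfare, grow like $\sqrt K$ up to logarithms.

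Both regrets are sums of expectations under the policies played. The original proof converts them into sums along the observed trajectories. This takes a three-term regret decomposition, two applications of Azuma's inequality and two separate summations of bonuses. Uniform concentration is then obtained through five function classes.

We never make this conversion. One potential inequality bounds the *expected* bonuses directly, whether an episode contributes one feature vector or a whole matching of them. The planner's analysis then reduces to one pointwise inequality and a telescoping sum. For uniform concentration, we round the numbers that the algorithm stores.

Our contributions are the following.

- **A short proof.** The upper bounds use only Ville's inequality, Hoeffding's lemma and the existence of stable outcomes as outside results. Both determinant bounds are proved here, and no lemma of Min et al. is assumed.
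- **Full strength.** We obtain the original total and agents' bounds, including their logarithmic factors. The agents' bound improves in its joint dependence on dimension and market size.
- **A necessary correction.** We disprove the printed planner's bound and prove a corrected one. The added term is optimal in the market size and in $K$, up to a logarithm.

## 2 Related Work

The closest work is Min et al. (2022), whose statements we cite by their numbers in the arXiv version of March 2022. We know of no other proof of their theorems. Subset Instability and its control by optimistic utilities are due to Jagadeesan et al. (2021), building on Shapley and Shubik (1971). Our Lemma 5.1 combines their bound, proved from their subsidy viewpoint, with Lemma 6.2 of Min et al.

Optimistic least-squares value iteration, and its analysis by a union bound over value functions, come from Jin et al. (2020). We shorten that union bound but do not remove it. Counting bounded scalar parameters for this purpose is a familiar device; see, for example, Liu et al. (2026). Takemura et al. (2021) obtain square-root dependence on the batch size for linear semi-bandits.

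Our two auxiliary lemmas are variants of the self-normalized inequality and the elliptical potential lemma in Abbasi-Yadkori et al. (2011). The first uses a mixing density that is singular at the origin, an idea going back to Robbins and Siegmund (1970). The second uses the standard normalization of a product by its conditional means (see Foster et al., 2021, Appendix A). Other potential lemmas for expected quantities appear in Hamidi and Bayati (2021) and in arXiv:2612.08768, Lemma 4.1.

## 3 Preliminaries

### 3.1 Matchings with Transfers

Let $I,J$ be finite sets of agents with utilities $u,v:I\times J\to[-1,1]$. The *weight* of a matching $X$ is $\sum_{(i,j)\in X}(u+v)(i,j)$. Write $\mathrm{opt}(u,v)$ for the largest weight. It is nonnegative because the empty matching is allowed.

An *outcome* $(X,\tau)$ consists of a matching and transfers $\tau:I\cup J\to\mathbb R$ that sum to zero. The *payoff* $p(a)$ of an agent is its transfer plus its utility from $X$. That utility is $u(i,j)$ for $i$ and $v(i,j)$ for $j$ when $(i,j)\in X$, and zero for an unmatched agent. The outcome is *stable* if
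$$p\ge0\qquad\text{and}\qquad p(i)+p(j)\ge (u+v)(i,j)\quad\text{for all }i,j.$$
Stable outcomes exist, and their matchings have maximum weight (Shapley and Shubik, 1971).

Write $p(U)=\sum_{a\in U}p(a)$. The *Subset Instability* of an outcome is
$$\mathrm{SI}=\max_{U\subseteq I\cup J}\ \max_{X'\text{ a matching within }U}\Big[\sum_{(i,j)\in X'}(u+v)(i,j)-p(U)\Big].$$

### 3.2 Episodes and Regrets

Episode $k\in[K]$ starts from an arbitrary context $C_1^k$. At step $h\in[H]$, fixed nonempty sets $I_h\subseteq\mathcal I$ and $J_h\subseteq\mathcal J$ are present. In context $C$ the planner chooses an action $e$ and an outcome. It observes noisy values of $u_h(C,e,i,j)$ and $v_h(C,e,i,j)$ for the matched pairs. The next context is drawn from $\mathbb P_h(\cdot\mid C,e)$.

The reward $r_h$ is the true weight of the chosen matching. The *pseudo-reward* is $\bar r_h(C,e)=\mathrm{opt}(u_h(C,e,\cdot,\cdot),v_h(C,e,\cdot,\cdot))$. Let $V_h^\pi$ and $\bar V_h^\pi$ be the value functions of a policy $\pi$ for these two rewards, and let $V_h^\star$ and $\bar V_h^\star$ be their optima.

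Let $\pi_k$ be the policy of episode $k$. Let $\mathbb E_k$ denote expectation given the history up to and including $C_1^k$. Inside $\mathbb E_k$, a function with index $h$ is evaluated at step $h$ of episode $k$. The total, planner's and agents' regrets are
$$R=\sum_k(V_1^\star-V_1^{\pi_k})(C_1^k),\qquad R^P=\sum_k(\bar V_1^\star-\bar V_1^{\pi_k})(C_1^k),\qquad R^M=\sum_{k,h}\mathbb E_k\,\mathrm{SI}_h,$$
where $\mathrm{SI}_h$ is computed with the true utilities. Taking $U=I_h\cup J_h$ shows that $0\le\bar r_h-r_h\le \mathrm{SI}_h$. Hence
$$R\le R^P+R^M.\tag{1}$$

## 4 Markov Matching Markets with Linear Features

### 4.1 Model Assumptions

We work under the assumptions of Min et al. Write $|\cdot|$ for the Euclidean norm and $\|x\|_G=(x^\top Gx)^{1/2}$. There are known features $\psi(C,e)$ and $\phi(i,j)$ in the unit ball of $\mathbb R^d$. Put $\Phi=\mathrm{vec}(\psi\phi^\top)$, which lies in the unit ball of $\mathbb R^{d^2}$.

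**Utilities.** The functions $u_h=\langle\theta_h,\Phi\rangle$ and $v_h=\langle\gamma_h,\Phi\rangle$ take values in $[-1,1]$, and $|\theta_h|,|\gamma_h|\le d$. The observation noises are independent and $1$-subgaussian. There are known numbers $W_h>0$ with $\bar r_h\le W_h$.

**Transitions.** We have $\mathbb P_h(\cdot\mid C,e)=\langle\psi(C,e),\mu_h(\cdot)\rangle$, where $|\int f\,d\mu_h|\le\sqrt d\,\sup|f|$.

Fix $\delta\in(0,1)$ and set
$$n_h=\min\{|I_h|,|J_h|\},\qquad n=\max_h n_h,\qquad W=\sum_hW_h,$$
$$\kappa=\log\frac{dK\min\{|\mathcal I|,|\mathcal J|\}}\delta,\qquad \iota=\kappa+\log H,\qquad \ell=\log\frac{2(1+d^2Kn)}\delta .$$
We take $d\ge2$, so that $2\le\ell\le4\kappa\le4\iota$. The case $d=1$ is degenerate, since $\psi$ must be constant and $R^P=0$. It is covered by appending a zero coordinate to the features and tuning for $d=2$.

### 4.2 Algorithm

In episode $k$, SOM performs ridge regressions with regularizer $\lambda=1$ on the earlier data from each step $h$. Ridge regression on pairs $(x_t,y_t)$ has Gram matrix $G=\mathbf I+\sum_t x_tx_t^\top$ and returns $G^{-1}\sum_t x_ty_t$. Below, $(\cdot)_{[a,b]}$ denotes truncation to $[a,b]$.

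**Utility Estimation.** Regress the observed utilities on $\Phi$ to obtain $\theta_h^k$ and $\gamma_h^k$, with Gram matrix $\Sigma_h^k$. Put
$$u_h^k=\big(\langle\theta_h^k,\Phi\rangle+\beta_u\|\Phi\|_{(\Sigma_h^k)^{-1}}\big)_{[-1,1]},$$
and define $v_h^k$ likewise from $\gamma_h^k$. The first episode uses $u_h^1=v_h^1=1$ instead. At each $(C,e)$, set $\bar r_h^k=\mathrm{opt}(u_h^k,v_h^k)$.

**Q-function Estimation.** Start from $\bar V_{H+1}^k=0$. For $h=H,\dots,1$, regress $\bar V_{h+1}^k(C_{h+1}^t)$ on $\psi(C_h^t,e_h^t)$, $t<k$, to obtain $w_h^k$, with Gram matrix $\Lambda_h^k$. Put
$$\bar Q_h^k=\big(\bar r_h^k+\langle w_h^k,\psi\rangle+\beta_V\|\psi\|_{(\Lambda_h^k)^{-1}}\big)_{[0,\,W_h+\dots+W_H]},\qquad \bar V_h^k(C)=\max_e\bar Q_h^k(C,e).$$

The policy $\pi_k$ takes an action maximizing $\bar Q_h^k$, and then an outcome that is stable for $(u_h^k,v_h^k)$. As usual, maxima are assumed to be attained and ties are broken by a fixed measurable rule. The radii are
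$$\beta_u=d\sqrt\ell+d,\qquad \beta_V=8d^2W\sqrt\iota .$$
These are the choices of Min et al., with their unspecified absolute constant $\eta$ set to $8$.

### 4.3 Theoretical Results

The notation $O(\cdot)$ hides only absolute constants.

**Theorem 4.1 (Agents' Regret).** *With probability at least $1-\delta$,*
$$R^M=O\Big(\sqrt K\sum_h\big(d^2\kappa\sqrt{n_h}+d\sqrt\kappa\,n_h\big)\Big).$$
*In particular, $R^M=O(d^2\kappa\sqrt K\sum_hn_h)$.*

The last bound is Theorem 5.4 of Min et al.

**Theorem 4.2 (Planner's Regret).** *If $KH>32$, then with probability at least $1-\delta$,*
$$R^P=O\Big(d^{5/2}HW\iota\sqrt K+d^2\kappa\sqrt K\sum_h\sqrt{n_h}\Big).$$

By (1), the two theorems give, with probability at least $1-2\delta$,
$$R\le R^P+R^M=O\Big(d^{5/2}HW\iota\sqrt K+d^2\kappa\sqrt K\sum_hn_h\Big).$$
This is exactly the sum of the two bounds of Min et al.

Their Theorem 5.5 states Theorem 4.2 without its second term. That form follows from ours whenever $\sum_h\sqrt{n_h}=O(\sqrt d\,HW)$, for example with the always valid choice $W_h=2n_h$. In general it is false.

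**Proposition 4.3 (Cost of Learning the Utilities).** *For all $n,K\ge1$ and every algorithm, there is a market satisfying Section 4.1, with $H=1$, $d=2$, $|\mathcal I|=|\mathcal J|=n$ and $W=\sqrt{n/K}$, in which $R^P\ge\frac12\sqrt{nK}$ with probability greater than $0.3$.*

For $n=K$ and $\delta=1/4$, this gives regret at least $K/2$, whereas the printed bound is $O(\sqrt K\log K)$. The error is in their Lemma C.2, whose bound on the Bellman error leaves out the utility bonus.

## 5 Proof Sketch

This section states the three lemmas behind the theorems. Complete proofs follow in the appendices.

### 5.1 Optimistic Matchings

A single error term controls both instability and overestimation of the reward.

**Lemma 5.1 (Error on the Matched Pairs; proof in B.1).** *Let $u,v,\hat u,\hat v$ take values in $[-1,1]$, and let $(X,\tau)$ be stable for $(\hat u,\hat v)$. Put*
$$\Delta=\sum_{(i,j)\in X}\big(|\hat u-u|+|\hat v-v|\big)(i,j).$$
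*Under $(u,v)$, the outcome has $\mathrm{SI}\le6\min\{|I|,|J|\}$. If $\hat u\ge u$ and $\hat v\ge v$, then also*
$$\mathrm{SI}\le\Delta,\qquad 0\le\mathrm{opt}(\hat u,\hat v)-\mathrm{opt}(u,v)\le\Delta .$$

Let $X_h^k(C,e)$ be the matching that SOM would choose at $(C,e)$, and let $\Delta_h^k(C,e)\le4n_h$ be its error. Define two widths, both functions of $(C,e)$:
$$\sigma_h^k=\Big(\sum_{(i,j)\in X_h^k}\|\Phi\|^2_{(\Sigma_h^k)^{-1}}\Big)^{1/2},\qquad \nu_h^k=\|\psi\|_{(\Lambda_h^k)^{-1}}\le1 .$$

### 5.2 Proof Sketch of Theorem 4.1

Call step $h$ *good* if
$$\|\theta_h^k-\theta_h\|_{\Sigma_h^k}\le\beta_u,\qquad\|\gamma_h^k-\gamma_h\|_{\Sigma_h^k}\le\beta_u\qquad\text{for all }k,\tag{2}$$
and
$$\sum_k\mathbb E_k\min\{1,\sigma_h^k\}\le2d\sqrt{K\ell},\qquad\sum_k\mathbb E_k\,\nu_h^k\le2\sqrt{dK\ell}.\tag{3}$$
Otherwise call it *bad*.

**Lemma 5.2 (Good Steps; proof in B.2).** *Each step is bad with probability at most $\frac34\delta\sqrt{\ell/K}$. At a good step, for all $k\ge2$ and all arguments,*
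$$u_h^k\ge u_h,\qquad v_h^k\ge v_h,\qquad\Delta_h^k\le4\beta_u\sqrt{n_h}\,\sigma_h^k .$$

Good steps are handled by (3). Bad steps are rare enough that we can pay for them in full, which keeps $H$ out of the logarithm $\kappa$.

### 5.3 Proof Sketch of Theorem 4.2

The planner also needs accurate transition estimates.

**Lemma 5.3 (Transition Estimates; proof in B.3).** *Suppose $KH>32$ and $KW\ge1$. Outside an event of probability at most $\delta/4$, if all steps are good, then for all $k\ge2$, all $h$ and all $(C,e)$,*
$$\big|\langle w_h^k,\psi\rangle-\mathbb P_h\bar V_{h+1}^k\big|\le\beta_V\nu_h^k .$$

The three lemmas place the Bellman error between $0$ and $\Delta_h^k+2\beta_V\nu_h^k$. The lower bound gives optimism, and the upper bound is summed by (3).

## 6 Conclusion

Bounding expected bonuses directly gives a short analysis of both regrets of SOM. It confirms the welfare guarantee of Min et al. It also shows that the planner's regret depends on the number of matched pairs, even when the attainable welfare is small.

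## Appendix A. Proof of the Main Results

The pointwise bounds of Section 5 compare functions that are fixed before episode $k$ starts. Whenever they hold, we may integrate them against the trajectory law of $\pi_k$, which is what $\mathbb E_k$ does. No conditioning on good events is involved. We use $\beta_u\le2d\sqrt\ell$ and $\ell\le4\kappa$ throughout.

### A.1 Proof of Theorem 4.1

By Lemmas 5.1 and 5.2, a good step satisfies, for $k\ge2$,
$$\mathrm{SI}_h\le\Delta_h^k\le\min\{4n_h,\,4\beta_u\sqrt{n_h}\,\sigma_h^k\}\le4(n_h+\beta_u\sqrt{n_h})\min\{1,\sigma_h^k\}.$$
At bad steps and in the first episode we use $\mathrm{SI}_h\le6n_h$. By Lemma 5.2 and Markov's inequality, with probability at least $1-\delta$,
$$\sum_{h\text{ bad}}n_h\le\sqrt{\ell/K}\,\sum_hn_h.$$
On this event, (3) gives
$$R^M\le6\big(1+\sqrt{K\ell}\big)\sum_hn_h+8d\sqrt{K\ell}\sum_h\big(n_h+\beta_u\sqrt{n_h}\big).\qquad\square$$

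### A.2 Proof of Theorem 4.2

The trivial bound $R^P\le KW$ proves the theorem if $KW<1$ or $K<H^2\ell$. Assume neither holds. By Lemma 5.2, some step is bad with probability at most $\frac34\delta H\sqrt{\ell/K}\le\frac34\delta$. So with probability at least $1-\delta$, all steps are good and the conclusion of Lemma 5.3 holds.

Work on this event and fix $k\ge2$. By the three lemmas, the untruncated expression for $\bar Q_h^k$ exceeds the target $\bar r_h+\mathbb P_h\bar V_{h+1}^k$ by an amount in $[0,\Delta_h^k+2\beta_V\nu_h^k]$. The target lies in the truncation interval, which has length at most $W$. Therefore the Bellman error $D_h^k=\bar Q_h^k-\bar r_h-\mathbb P_h\bar V_{h+1}^k$ satisfies
$$0\le D_h^k\le\min\{W,\Delta_h^k\}+2\beta_V\nu_h^k\le(W+4\beta_u\sqrt{n_h})\min\{1,\sigma_h^k\}+2\beta_V\nu_h^k .$$
The left inequality gives $\bar V_h^k\ge\bar V_h^\star$ by backward induction on $h$. Since $\pi_k$ is greedy, telescoping gives
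$$(\bar V_1^\star-\bar V_1^{\pi_k})(C_1^k)\le(\bar V_1^k-\bar V_1^{\pi_k})(C_1^k)=\sum_h\mathbb E_kD_h^k .$$
The first episode costs at most $W$. Summing the other episodes by (3),
$$R^P\le W+2d\sqrt{K\ell}\Big(HW+4\beta_u\sum_h\sqrt{n_h}\Big)+4H\beta_V\sqrt{dK\ell}.\qquad\square$$

### A.3 Proof of Proposition 4.3

We use the standard two-point argument. Take one context and two actions whose features are the standard basis of $\mathbb R^2$, with $\mu_1=(1,1)$. All agents are present, $\phi\equiv(1,0)$, and the noise is standard Gaussian. In market $a\in\{1,2\}$, every utility equals $\varepsilon=1/(2\sqrt{nK})$ under action $a$ and $0$ under the other action. Both markets satisfy Section 4.1 with $W=2n\varepsilon=\sqrt{n/K}$.

The algorithm sees at most $2nK$ observations. By the chain rule, the Kullback–Leibler divergence between the two laws of its history is at most $2nK\varepsilon^2/2=1/4$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $\sqrt{1/8}<0.4$.

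Let $E$ be the event that the probabilities given to action $2$ by $\pi_1,\dots,\pi_K$ sum to at least $K/2$. Then $R^P\ge WK/2=\frac12\sqrt{nK}$ on $E$ in market $1$, and on $E^c$ in market $2$. The probabilities of these two events sum to more than $0.6$, so one exceeds $0.3$. $\square$

## Appendix B. Proof of Lemmas

If $y_t=\langle a,x_t\rangle+\xi_t$, the ridge estimate satisfies $\hat a-a=G^{-1}(\sum_tx_t\xi_t-a)$. Since $G\succeq\mathbf I$,
$$\|\hat a-a\|_G\le\Big\|\sum_tx_t\xi_t\Big\|_{G^{-1}}+|a|.\tag{4}$$

### B.1 Proof of Lemma 5.1

Let $\hat p\ge0$ be the payoffs under $(\hat u,\hat v)$. The true payoff of any coalition $U$ is at least $\hat p(U)-\Delta$. Every matching has weight at most $2\min\{|I|,|J|\}$, and $\Delta\le4\min\{|I|,|J|\}$. This proves the first bound.

Now let $\hat u\ge u$ and $\hat v\ge v$. Stability gives $(u+v)(i,j)\le\hat p(i)+\hat p(j)$. So a matching within $U$ has true weight at most $\hat p(U)$, and $\mathrm{SI}\le\Delta$. Finally, $\mathrm{opt}$ is monotone, and the true weight of $X$ is $\mathrm{opt}(\hat u,\hat v)-\Delta$. $\square$

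### B.2 Proof of Lemma 5.2

Put $\rho=\delta\sqrt{\ell/K}$. List the features of the pairs matched at step $h$ in order of time, padding each episode to length $n$ with zero vectors. A matching is chosen before its noises are drawn, so this sequence is predictable when the noises are revealed one at a time.

Apply Lemma C.1 to each side of the market, with $m=d^2$, $N=Kn$ and $b=d\sqrt\ell$. Note that $\exp(-\ell)\le\delta/(4(1+N))$. By (4), condition (2) fails with probability at most
$$4d\sqrt\ell\,(1+N)^{-1/2}(\delta/4)^{d^2/2}\le4d\,2^{-d^2}\rho\le\rho/2 .$$

Next apply Lemma C.2 with $y=\ell\ge\log(1+Kn)$, once to the matched features $\Phi$ and once to the single features $\psi$. Each inequality in (3) fails with probability at most $\exp(-\ell)\le\delta/(8K)\le\rho/8$. The total failure probability is at most $\frac34\rho$.

Under (2), Cauchy–Schwarz puts $u_h^k-u_h$ and $v_h^k-v_h$ in $[0,2\beta_u\|\Phi\|_{(\Sigma_h^k)^{-1}}]$. Truncation preserves this because the true utilities lie in $[-1,1]$. Summing over at most $n_h$ pairs and applying Cauchy–Schwarz again gives the bound on $\Delta_h^k$. $\square$

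### B.3 Proof of Lemma 5.3

For $h=H$ the left side is zero, so let $h<H$. Put $T=\exp(\iota)\ge dKHn/\delta\ge64/\delta$, and note that $12d^2\sqrt\iota\le T^3$.

**Rounding.** For $k\ge2$, Section 4.2 expresses $\bar V_{h+1}^k$ by a fixed formula $f_\omega$ in the list
$$\omega=\Big(\theta_{h+1}^k,\ \ \gamma_{h+1}^k,\ \ \beta_u(\Sigma_{h+1}^k)^{-1/2},\ \ \tfrac1Ww_{h+1}^k,\ \ \tfrac{\beta_V}W(\Lambda_{h+1}^k)^{-1/2}\Big).$$
If $A$ and $L$ denote the two matrices in the list, the bonuses are $|A\Phi|$ and $W|L\psi|$. The formula thus defines a function with values in $[0,W]$ for every list of this shape.

The list has $d^4+3d^2+d\le2d^4$ entries. We have $|w_{h+1}^k|\le KW$, and (2) gives $|\theta_{h+1}^k|,|\gamma_{h+1}^k|\le d+\beta_u$. So when all steps are good, every entry has absolute value at most $\max\{K,8d^2\sqrt\iota\}\le T^3$.

Round each entry toward zero to a multiple of $T^{-3}$. The resulting list $\omega'$ lies in a deterministic grid with at most $(2T^6+1)^{2d^4}\le T^{14d^4}$ points. Each utility estimate moves by at most $2d^2T^{-3}$, and the transition term moves by at most $2Wd^2T^{-3}$. A matching involves at most $2n$ utilities, and maxima and truncations do not enlarge uniform errors. Using $KW\ge1$,
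$$\|\bar V_{h+1}^k-f_{\omega'}\|_\infty\le(4n+2W)d^2T^{-3}\le6nKWd^2T^{-3}\le W/K.\tag{5}$$

**Union Bound.** For a function $f$, put
$$S_h^k(f)=\sum_{t<k}\psi(C_h^t,e_h^t)\big[f(C_{h+1}^t)-\mathbb P_hf(C_h^t,e_h^t)\big].$$
For a fixed $f$ with values in $[0,W]$, the bracket divided by $W$ is conditionally centered and lies in $[-1,1]$. By Hoeffding's lemma, such a variable is conditionally $1$-subgaussian. Apply Lemma C.1 with $m=d$, $N=K$ and $b=6d^2\sqrt\iota$. It gives $\|S_h^k(f_{\omega'})\|_{(\Lambda_h^k)^{-1}}\le Wb$ for all $h$, all $k$ and all grid points $\omega'$, except with probability at most
$$H\cdot T^{14d^4}\cdot2b(1+K)^{(d-1)/2}\,T^{-18d^4}\le T^{4+d-4d^4}\le T^{-1}\le\delta/4 .$$

By (5), $|S_h^k(\bar V_{h+1}^k)-S_h^k(f_{\omega'})|\le2W$. Also $\mathbb P_h\bar V_{h+1}^k=\langle a,\psi\rangle$, where $a=\int\bar V_{h+1}^k\,d\mu_h$ has $|a|\le W\sqrt d$. So (4) yields
$$\|w_h^k-a\|_{\Lambda_h^k}\le W\big(b+2+\sqrt d\big)\le\beta_V .$$
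Cauchy–Schwarz completes the proof. $\square$

## Appendix C. Auxiliary Lemmas

We use Ville's inequality: a nonnegative supermartingale satisfies $\Pr(\sup_tM_t\ge c)\le\mathbb EM_0/c$ for every $c>0$.

**Lemma C.1 (Determinant Bound for the Noise).** *Let $m\ge2$, and let $x_1,\dots,x_N$ be predictable vectors in the unit ball of $\mathbb R^m$. Let $\xi_t$ be adapted, with $\mathbb E[\exp(s\xi_t)\mid\mathcal F_{t-1}]\le\exp(s^2/2)$ for all real $s$. Put $S_t=\sum_{i\le t}x_i\xi_i$ and $G_t=\mathbf I+\sum_{i\le t}x_ix_i^\top$. For every $b\ge\sqrt m$,*
$$\Pr\Big(\max_{t\le N}\|S_t\|_{G_t^{-1}}\ge b\Big)\le2b\,(1+N)^{(m-1)/2}\exp(-b^2/2).$$

*Proof.* Define
$$M_t=(2\pi)^{-m/2}\int_{\mathbb R^m}|z|^{-1}\exp\big(\langle z,S_t\rangle-\tfrac12z^\top G_tz\big)\,dz .$$
For each $z\ne0$ the integrand is a nonnegative supermartingale, and hence so is $M_t$. For a standard Gaussian vector $g$,
$$M_0=\mathbb E|g|^{-1}\le\mathbb E(g_1^2+g_2^2)^{-1/2}=\sqrt{\pi/2}.$$

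Fix the data, put $y=\|S_t\|_{G_t^{-1}}$, and let $Z\sim\mathcal N(G_t^{-1}S_t,G_t^{-1})$. Then $\lambda_{\min}(G_t)\,\mathbb E|Z|^2\le\mathbb E\|Z\|_{G_t}^2=y^2+m$. Completing the square and applying Jensen's inequality,
$$M_t=\frac{\exp(y^2/2)}{\sqrt{\det G_t}}\;\mathbb E|Z|^{-1}\ge\sqrt{\frac{\lambda_{\min}(G_t)}{\det G_t}}\;\frac{\exp(y^2/2)}{\sqrt{y^2+m}} .$$
Every eigenvalue of $G_t$ is at most $1+N$, and $\exp(y^2/2)/y$ increases for $y\ge1$. Thus $y\ge b$ forces
$$M_t\ge(1+N)^{-(m-1)/2}\,\frac{\exp(b^2/2)}{\sqrt2\,b}.$$
Ville's inequality and $\sqrt\pi\le2$ finish the proof. $\square$

The weight $|z|^{-1}$ lowers the usual exponent $m/2$ to $(m-1)/2$. This supplies the factor $K^{-1/2}$ in Lemma 5.2 and lets us keep the original $\beta_u$, which contains no $\log H$.

**Lemma C.2 (Determinant Bound for the Expected Widths).** *Let $(\mathcal F_k)$ be a filtration and write $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_k]$. For $k\in[K]$, let $B_k$ be an $\mathcal F_{k+1}$-measurable list of at most $n$ vectors in the unit ball of $\mathbb R^m$. Put*
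$$G_k=\mathbf I+\sum_{t<k}\sum_{x\in B_t}xx^\top,\qquad\sigma_k=\Big(\sum_{x\in B_k}\|x\|_{G_k^{-1}}^2\Big)^{1/2} .$$
*For every $y>0$, with probability at least $1-\exp(-y)$,*
$$\sum_k\mathbb E_k\min\{1,\sigma_k\}\le\sqrt{2K\big(m\log(1+Kn)+y\big)} .$$

*Proof.* The matrix $A=\sum_{x\in B_k}G_k^{-1/2}xx^\top G_k^{-1/2}$ is positive semidefinite, so
$$\frac{\det G_{k+1}}{\det G_k}=\det(\mathbf I+A)\ge1+\operatorname{tr}A=1+\sigma_k^2.$$
Hence $\prod_k(1+\sigma_k^2)\le\det G_{K+1}\le(1+Kn)^m$.

Let $q_k=\mathbb E_k[(1+\sigma_k^2)^{-1}]$. By successive conditioning, $\prod_k[q_k(1+\sigma_k^2)]^{-1}$ has mean one. By Markov's inequality it is at most $\exp(y)$ with probability at least $1-\exp(-y)$. On that event,
$$\sum_k(1-q_k)\le\sum_k\log\frac1{q_k}\le m\log(1+Kn)+y .$$
Finally, $\min\{1,\sigma\}^2\le2\sigma^2/(1+\sigma^2)$ gives $(\mathbb E_k\min\{1,\sigma_k\})^2\le2(1-q_k)$. Cauchy–Schwarz over $k$ completes the proof. $\square$
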